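# Coherent Variable Importance Measures and the Price of Excluding Inactive Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley effects can assign importance to an inactive input that is correlated with active ones. Proportional marginal effects (PME) remove this defect by changing the allocation rule. We determine what such a change can achieve. Call a rule *coherent* if it splits the explained variance into positive shares, does not depend on units, is correct for two additive inputs, and satisfies a strictly monotone form of Hart–Mas-Colell consistency. We prove that the coherent rules form a single family with a real parameter $\alpha$, with Shapley effects at $\alpha=1$ and PME at $\alpha=0$. Inactive inputs are excluded exactly when $\alpha\le0$. In Gaussian linear regression with $p$ inputs, every rule with $\alpha>0$ can be estimated from polynomially many observations. Every rule with $\alpha\le0$ needs exponentially many in the worst case, even if the input covariance is known and its condition number is arbitrarily close to one. For general games, only $\alpha=1$ can be approximated from polynomially many subset values. Finally, the rules with $\alpha<0$, unlike PME, are stable under screening when the retained total effects are bounded below and the discarded variance is polynomially small.

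## 1 Introduction

How should explained variance be divided among dependent inputs? The usual answer is the Shapley effect (Owen, 2014; Song et al., 2016), known as LMG in linear regression. It violates the *exclusion* requirement that an input absent from the regression function should receive nothing (Grömping, 2007). For example, if $y=x_1$ and $(x_1,x_2)$ is standard Gaussian with correlation $\rho$, then $x_2$ receives $\rho^2/2$.

The proportional value (Feldman, 1999; Ortmann, 2000) restores exclusion. It leads to PMVD in linear regression (Feldman, 2005) and to PME in sensitivity analysis (Herin et al., 2024). Cho and Joseph (2026) took up two remaining difficulties, noisy data and the cost of fitting $2^p$ submodels. Their PRIME procedure screens the inputs and computes PME on those retained. They prove convergence when the selected dimension is bounded and the active inputs have fixed margins.

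This line of work replaces one allocation rule by another, which raises two questions. What other rules are there? Does any of them achieve exclusion while remaining as easy to estimate as the Shapley effect? We answer both for the rules that share the consistency property underlying these two measures.

Our first contribution is a classification. Four requirements, none of which prescribes a formula for shared variance, leave exactly one real parameter $\alpha$ (Theorem 1).

Our second contribution is a dichotomy. A coherent rule has polynomial worst-case sample complexity in Gaussian linear regression if and only if it fails exclusion (Theorem 2). No coherent rule can therefore repair Shapley effects without an exponential statistical cost.

Our third contribution concerns computation and selection. Every coherent rule except Shapley's needs exponentially many subset values on general games (Theorem 3), which makes screening attractive. Screening has a polynomial error guarantee when $\alpha<0$, whereas an exponentially weak input can take a fixed fraction of the PME (Theorem 4). Table 1 collects these results.

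**Table 1.** Worst-case properties of the coherent rules.

| Rule | Exclusion | Polynomial sample size (Gaussian linear models) | Polynomially many subset values (general games) | Polynomial screening tolerance |
|---|---|---|---|---|
| $\alpha=1$ (LMG, Shapley effects) | no | yes | yes | no |
| other $\alpha>0$ | no | yes | no | no |
| $\alpha=0$ (PMVD, PME) | yes | no | no | no |
| $\alpha<0$ | yes | no | no | yes |

The closest earlier results are in game theory. Hart and Mas-Colell (1989) obtain the Shapley value from consistency and equal division of a two-player surplus. They obtain its weighted versions when equal division is replaced by monotonicity and invariance under translation and scaling. Ortmann (2000) obtains the proportional value by assuming proportional division. We assume neither a two-player formula nor translation invariance. Related utility-based families arise in surplus sharing and taxation (Moulin, 1987; Young, 1988), where a composition property is an axiom. Here that property is derived.

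On the statistical side, Karakulev and Singh (2026) give minimax rates for Shapley importance. Caraker et al. (2026) prove an impossibility result for rankings from retrained models, whereas ours concerns population targets and all estimators.

Section 2 defines coherence and Section 3 gives the classification. Section 4 treats estimation, Section 5 treats computation and selection, and Section 6 concludes. The Supplementary Material contains the proofs.

## 2 From Shapley Effects and PME to Coherent Rules

### 2.1 Total Effects

Let $P$ index the inputs, let $M=\mathbb E(Y\mid X)$, and put $V(S)=\operatorname{Var}\{\mathbb E(M\mid X_S)\}$. The unnormalized total effect of $B\subseteq P$ is
$$t(B)=V(P)-V(P\setminus B)=\mathbb E\operatorname{Var}(M\mid X_{P\setminus B}).$$
A *game* is a nondecreasing set function $t$ on a finite set $P\subset\mathbb N$ with $t(\varnothing)=0$ and $t(B)>0$ otherwise. Inactive inputs are treated by taking limits, as they are for PME.

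Every game comes from a model, by the secret-sharing construction of Ito et al. (1989). Write $V=\sum_l c_l\mathbf 1_{\mathcal U_l}$ with $c_l>0$ and upward closed families $\mathcal U_l$. Take independent random signs $\xi_l$ and set $M=\sum_l\sqrt{c_l}\,\xi_l$. For each minimal set in $\mathcal U_l$, give its members fresh signs that are uniform subject to having product $\xi_l$. Let $X_i$ record all signs given to $i$.

### 2.2 Coherence

A *rule* assigns shares $\phi_i(P,t)$, $i\in P$, to every game. We write $\phi_i(S)$ for the shares in the restriction of $t$ to $S$. This restriction treats the inputs outside $S$ as covariates that are always in the model. Thus $\phi_i(P\setminus j)$ is the importance of $i$ *adjusted for* $j$.

A rule is *coherent* if it satisfies the following conditions.

**(C1) Decomposition.** The shares are positive and sum to $t(P)$.

**(C2) Units.** $\phi(P,ct)=c\,\phi(P,t)$ for $c>0$.

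**(C3) Additive pairs.** If $P=\{i,j\}$ and $t(P)=t(\{i\})+t(\{j\})$, then $\phi_i(P)=t(\{i\})$.

**(C4) Consistency.** Suppose that inputs $i\ne j$ of one game and $i'\ne j'$ of another, possibly the same, have equal adjusted importances:
$$\phi_i(P\setminus j,t)=\phi_{i'}(P'\setminus j',t'),\qquad \phi_j(P\setminus i,t)=\phi_{j'}(P'\setminus i',t').$$
Then $\phi_i(P,t)-\phi_{i'}(P',t')$ and $\phi_j(P,t)-\phi_{j'}(P',t')$ are both positive, both zero, or both negative.

Condition (C4) says that a pair divides its joint share using only its two adjusted importances, and that both members gain when the joint share grows. These three numbers form the two-player reduced game of Hart and Mas-Colell (1989). Merging consistency and monotonicity into one condition is familiar from bankruptcy problems (Chun, 1999).

Shapley effects satisfy (C4) because adjustment preserves the difference between the two shares (Myerson, 1980). PME satisfies it because adjustment preserves their ratio (Ortmann, 2000).

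## 3 The Power Rules

For $\alpha\in\mathbb R$ and $x>0$, let $u(x)=x^\alpha/\alpha$, with $u(x)=\log x$ when $\alpha=0$.

**Proposition 1.** *Every game has a unique potential $U$, with $U(\varnothing)=0$ and increments in the range of $u$, such that*
$$\sum_{i\in S}u^{-1}\{U(S)-U(S\setminus i)\}=t(S),\qquad \varnothing\ne S\subseteq P. \tag{1}$$

Define the *power rule* and its normalized version by
$$\phi^\alpha_i(S)=u^{-1}\{U(S)-U(S\setminus i)\},\qquad \psi^\alpha=\phi^\alpha(P)/t(P).$$
This is the egalitarian construction of Kalai and Samet (1985), with payoffs measured on the scale $u$. For $\alpha=1$, $U$ is the Hart–Mas-Colell potential and $\psi^1$ is the vector of Shapley effects. For $\alpha=0$, $e^U$ is the ratio potential and $\psi^0$ is PME. Taking second differences of $U$ gives the balance identity
$$u\{\phi^\alpha_i(S)\}-u\{\phi^\alpha_i(S\setminus j)\}=u\{\phi^\alpha_j(S)\}-u\{\phi^\alpha_j(S\setminus i)\}. \tag{2}$$

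The following theorem shows that there are no other coherent rules. It requires no continuity assumption.

**Theorem 1 (Classification).** *A rule satisfies (C1)–(C4) if and only if it equals $\phi^\alpha$ for some $\alpha\in\mathbb R$. The parameter is unique.*

Let $t$ be a nondecreasing set function that vanishes exactly on the subsets of some $E\subsetneq P$. In the terminology of Cho and Joseph (2026), $E$ is a greatest null coalition. A rule satisfies *exclusion* if, for every such $t$, the shares of $E$ tend to zero along every sequence of games converging to $t$.

**Proposition 2.** *The rule $\phi^\alpha$ satisfies exclusion if and only if $\alpha\le0$.*

For illustration, take $M=X_1+\beta X_2$ with standard Gaussian inputs of correlation $\rho$, where $0<|\rho|<1$, and let $\beta\to0$. By (2), the share of $X_2$ has a positive limit when $\alpha>0$. It is asymptotic to $\beta^2$ when $\alpha=0$, and to the total effect $\beta^2(1-\rho^2)$ when $\alpha<0$.

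## 4 Estimation from Noisy Data

Suppose that we observe $n$ independent copies of
$$Y=\beta^\top X+\varepsilon,\qquad X\sim N_p(0,\Sigma),\qquad \varepsilon\sim N(0,1), \tag{3}$$
where $\varepsilon$ is independent of $X$, $\Sigma$ is positive definite, every $\beta_j\neq0$, and $1\le\beta^\top\Sigma\beta\le2$. Let $\widehat\psi^\alpha$ be computed from the least-squares game
$$\widehat t(B)=\{\operatorname{RSS}(P\setminus B)-\operatorname{RSS}(P)\}/n.$$

**Theorem 2 (Sample complexity).** *Consider model (3).*

*(a) Let $\alpha>0$, $\nu=\min(\alpha,1/\alpha)$ and $n\ge10^4p$. With probability at least $1-2e^{-p}$,*
$$\|\widehat\psi^\alpha-\psi^\alpha\|_1\le C_\alpha\,p^2(p/n)^{\nu/2},$$
*where $C_\alpha$ depends only on $\alpha$.*

*(b) Let $\alpha\le0$ and $\kappa>1$. There is $c=c(\alpha,\kappa)>0$ such that, for all large $p$, some $\Sigma$ with condition number at most $\kappa$ admits two coefficient vectors with the following properties. They differ in one entry by at most $e^{-cp}$, and their vectors $\psi^\alpha$ differ in some entry by at least $2c$. If $n\le e^{cp}$, every estimator, even one that knows $\Sigma$, errs in that entry of $\psi^\alpha$ by at least $c$ with probability at least $1/3$ under one of the two models.*

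Together with Section 3, this shows that **coherence, exclusion and polynomial worst-case sample complexity are incompatible**.

For bounded condition number, any two of the three can be attained. Shapley effects give up exclusion, and PME gives up polynomial sample complexity. Shares proportional to $t(\{i\})$ satisfy (C1)–(C3) and exclusion, and give up (C4). Since $\sum_it(\{i\})\ge1/\kappa$ in (3), their normalized plug-in estimate has $\ell_1$ error at most $2\kappa p\|\widehat t-t\|_\infty$.

The proof of (b) uses two mechanisms. For PME, many strong inputs each multiply the share of one weak proxy by a fixed factor. For $\alpha<0$, we build a chain of proxies on geometrically decreasing scales. A proxy receives a large share at its own scale exactly when the next one does not. The weakest coefficient therefore decides a fixed fraction of the whole allocation.

The bound is a worst-case statement in which the number of nonzero coefficients grows. It does not conflict with the convergence theorem for PRIME.

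## 5 Computation and Selection

### 5.1 The Number of Subset Values

Shapley values can be approximated by sampling orderings (Castro et al., 2009). Each ordering yields a probability vector, so $K$ orderings use $pK$ subset values and give expected $\ell_1$ error at most $\sqrt{p/K}$. No other coherent rule has such a guarantee.

**Theorem 3.** *For each $\alpha\ne1$ there is $c>0$ such that the following holds for large $p$. Any randomized, adaptive algorithm that reads at most $e^{cp}$ values of $t$ has, on some game with $p$ inputs, $\ell_1$ error at least $c$ for $\psi^\alpha$ with probability at least $1/3$.*

### 5.2 Screening

Suppose that screening retains $A$ and discards $E=P\setminus A$. The screened game is
$$t_A(D)=V(A)-V(A\setminus D)=t(D\cup E)-t(E),\qquad D\subseteq A.$$
In practice the discarded variance $t(E)$ is small rather than zero, and $t_A$ is estimated. The next result covers both errors. It does not restrict the input distribution or the size of $E$.

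**Theorem 4.** *Let $\alpha=-a<0$ and $c_a=(1-2^{-a})^{1/a}/8$. Let $t$ be a game with $t(P)\le1$, and suppose that $|A|=q\geq1$, $t(\{i\})\ge\gamma$ for $i\in A$, and*
$$t(E)\le\delta\le c_a\,\gamma\,q^{-1-1/a}.$$
*Then $\sum_{j\in E}\phi^\alpha_j(P,t)\le2t(E)$. Moreover, every game $s$ on $A$ with $\|s-t_A\|_\infty\le\delta$ satisfies*
$$\sum_{i\in A}|\phi^\alpha_i(P,t)-\phi^\alpha_i(A,s)|\le C_a\,q^{2+a}\gamma^{-1-a}\,\delta .$$
*In contrast, for $\alpha=0$ and large $q$ there are Gaussian linear models with $t(P)=1$, $\gamma=1/(2q)$ and $t(E)\le e^{-cq}$ in which $E$ receives at least $c$, for a constant $c>0$.*

Replacing the proportional value in PRIME by a rule with $\alpha<0$ needs no additional regression fits. It requires solving one monotone scalar equation (1) for each subset.

## 6 Conclusion

Shapley effects and PME belong to a one-parameter family that contains every coherent rule. Within this family, exclusion is equivalent to the need for exponentially many observations in the worst-case Gaussian linear model. A user who wants exclusion with a polynomial guarantee must therefore drop coherence or restrict the models, for example by assuming a gap between strong and weak inputs. A polynomial gap suffices for $\alpha<0$ but not for PME. We have not optimized the constants, and the best choice of $\alpha$ at moderate dimensions remains an empirical question.

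# Supplementary Material

## S1 Proofs

### S1.1 Proof of Proposition 1 and Basic Properties

We use induction on $|S|$, starting from $U(\{i\})=u\{t(\{i\})\}$. The left side of (1) is continuous and strictly increasing in $U(S)$. For $\alpha\le0$ its range is $(0,\infty)$, so there is a unique solution. This case needs only positivity of $t$.

For $\alpha>0$ and $|S|\ge2$, let $k$ maximize $U(S\setminus k)$. The left side is unbounded above. As $U(S)\downarrow U(S\setminus k)$, it tends to
$$\sum_{i\ne k}u^{-1}\{U(S\setminus k)-U(S\setminus i)\}<\sum_{i\ne k}u^{-1}\{U(S\setminus k)-U(S\setminus\{i,k\})\}=t(S\setminus k)\le t(S),$$
where $u^{-1}(0)=0$. Again there is a unique solution. ∎

By uniqueness, interchangeable inputs receive equal shares and $\phi^\alpha$ satisfies (C2). We drop the superscript $\alpha$ except in Section S1.2.

**Lemma 1.**

*(a) The share $\phi_i(P)$ lies between the smallest and largest values of $t(S)-t(S\setminus i)$ over $S\ni i$.*

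*(b) If $t$ is the sum of games on disjoint sets, then $U$ is the sum of their potentials, and shares can be computed within each set.*

*(c) Suppose that $W(\varnothing)=0$ and $\sum_{i\in S}u^{-1}\{W(S)-W(S\setminus i)\}\ge t(S)$ for all nonempty $S$. Then $W\ge U$. For $\alpha\le0$, $t$ need not be monotone.*

*Proof.* (a) Choose $S\ni i$ to maximize $\phi_i(S)$. Then $\phi_i(S)\ge\phi_i(S\setminus j)$ for $j\in S\setminus i$, so (2) gives $\phi_j(S)\ge\phi_j(S\setminus i)$. Summing over $j$ yields $\phi_i(P)\le\phi_i(S)\le t(S)-t(S\setminus i)$. A minimizing set gives the lower bound.

(b) The sum of the potentials solves (1).

(c) At a minimal set with $W(S)<U(S)$, every increment of $W$ is smaller than the corresponding increment of $U$. This contradicts (1). ∎

### S1.2 Proof of Theorem 1

The rule $\phi^\alpha$ satisfies (C1) and (C2) as above, (C3) by Lemma 1(b), and (C4) by (2).

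Conversely, let $\phi$ be coherent. For $a,b>0$, let $\Gamma(a,b)$ be the set of pairs $(\phi_i(P),\phi_j(P))$, over all games and inputs with $\phi_i(P\setminus j)=a$ and $\phi_j(P\setminus i)=b$. The axioms give the following facts.

- Distinct points of $\Gamma(a,b)$ are strictly ordered in both coordinates.
- We have $(a,b)\in\Gamma(a,b)$ and $\Gamma(ca,cb)=c\,\Gamma(a,b)$.
- The set $\Gamma(b,a)$ is the reflection of $\Gamma(a,b)$. Hence $\Gamma(a,a)$ lies on the diagonal.
- For each $v\ge\max(a,b)$, a two-input game supplies the unique point $(x(v),y(v))\in\Gamma(a,b)$ with sum $v$. Both coordinates are strictly increasing and 1-Lipschitz in $v$.

We will find $\alpha$ such that every $(x,y)\in\Gamma(a,b)$ satisfies
$$u(x)-u(y)=u(a)-u(b). \tag{4}$$

**Step 1: adding an input.** Take a game on $P$ with shares $z$. For $c>0$ and $h\ge0$, add an input $k$ by setting
$$t(S\cup k)=t(S)+c\quad(S\subsetneq P),\qquad t(P\cup k)=t(P)+c+h.$$
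Let $z(h)$ be the new shares. We claim that $z(0)=(z,c)$, that every coordinate is continuous and strictly increasing in $h$, and that for distinct $i,j\in P$,
$$(z_i(h),z_k(h))\in\Gamma(z_i,c),\qquad (z_i(h),z_j(h))\in\Gamma\{\phi_i(P\setminus j),\phi_j(P\setminus i)\}. \tag{5}$$

By induction on $|P|$, adding $k$ to a proper subset of $P$ gives it the share $c$ and leaves the other shares unchanged. This proves (5). Since $(z_i,c)\in\Gamma(z_i,c)$, all coordinates of $z(0)-(z,c)$ have the same sign. They sum to zero, so they vanish. Similarly, the coordinates of $z(h')-z(h)$ have a common sign and sum to $h'-h$. This proves the claim.

**Step 2: composition.** Apply Step 1 to a two-input game with singleton values $a,b$ and shares $(x,y)$, taking $c=x$. Then $z_k(h)=z_1(h)$, so (5) puts $(z_1(h),z_2(h))$ in both $\Gamma(a,b)$ and $\Gamma(x,y)$. Its sum covers $[x+y,\infty)$. The two curves therefore coincide above $(x,y)$.

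**Step 3: slopes multiply.** Let $w(\rho)\in[0,\infty]$ be the limit of $(y-\rho)/(x-1)$ as $(x,y)\downarrow(1,\rho)$ in $\Gamma(1,\rho)$, when this limit exists. Reflection and scaling give $w(1/\rho)=1/w(\rho)$.

Apply Step 1 to the additive game with values $1,\rho$, taking $c=\rho\rho'$. Letting $h\downarrow0$ in
$$\frac{z_k(h)-\rho\rho'}{z_1(h)-1}=\frac{z_k(h)-\rho\rho'}{z_2(h)-\rho}\cdot\frac{z_2(h)-\rho}{z_1(h)-1}$$
shows that $w(\rho\rho')$ exists and equals $w(\rho)w(\rho')$ whenever both factors exist and are finite.

**Step 4: two-input games.** We prove (4) for sums $v\ge\max(a,b)$. If $y(v)/x(v)$ is constant along every curve, (4) holds with $\alpha=0$.

Otherwise, this ratio is a nonconstant Lipschitz function on some compact interval. Lipschitz maps preserve null sets and Lebesgue measurability. Hence the ratios attained at differentiability points of $x$ form a set of positive measure. At these points $x'+y'=1$, and Step 2 gives $w(y/x)=y'/x'$. After taking reciprocals if necessary, we obtain a measurable set of positive measure on which $w\le1$. By Steinhaus's theorem, its product with itself contains an open interval $O$. By Step 3, $w$ exists and is at most one on $O$.

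If $w(\rho_0)=0$ for some $\rho_0$, then $w$ vanishes on $\rho_0O$. Along a curve starting with ratio in $\rho_0O$, the continuous function $y(v)$ would have zero right derivative on an interval. It would be constant there, which is impossible.

The ratios at which $w$ exists in $(0,\infty)$ thus form a multiplicative group containing $O$, so this group is $(0,\infty)$. The function $s\mapsto\log w(e^s)$ is additive and bounded above on an interval, hence linear. Write $w(\rho)=\rho^{1-\alpha}$.

By Step 2, the right derivatives along each curve satisfy $y'/x'=(y/x)^{1-\alpha}$. Hence $u(x(v))-u(y(v))$ has zero right derivative and is constant. Evaluating at $v=a+b$ gives (4). Equation (4) has at most one solution with a given sum. Therefore every positive solution with sum at least $\max(a,b)$ also belongs to $\Gamma(a,b)$.

**Step 5: smaller sums.** Suppose that $\alpha\ge0$, and let $(z_i,z_j)\in\Gamma(a,b)$ come from any game. Extend that game as in Step 1. By (5) and Step 4,
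$$u(z_l(h))-u(z_l)=u(z_k(h))-u(c)\qquad\text{for all }l\in P.$$
The total share diverges as $h\to\infty$ and $u$ is unbounded above, so this common value diverges. For large $h$ we therefore have $z_i(h)+z_j(h)\ge\max(a,b)$, and
$$u(z_i)-u(z_j)=u(z_i(h))-u(z_j(h))=u(a)-u(b).$$

Suppose instead that $\alpha<0$. Equation (4) now has a positive solution $(x,y)$ with any given positive sum. Since $\Gamma(a,b)$ has at most one point with that sum, it suffices to show that $(x,y)\in\Gamma(a,b)$. Put $z=2(a+b+x)$ and define $c\in(0,x)$ by
$$u(c)=u(x)+u(b)-u(z)=u(y)+u(a)-u(z).$$
Consider the three-input game with all singleton values equal to $\min(a,b,c)$ and
$$t(\{1,3\})=2a,\quad t(\{2,3\})=2b,\quad t(\{1,2\})=2c,\quad t(\{1,2,3\})=x+y+z.$$
Each two-input restriction is split equally. The shares therefore satisfy
$$(\phi_1,\phi_3)\in\Gamma(c,b),\qquad(\phi_2,\phi_3)\in\Gamma(c,a),\qquad(\phi_1,\phi_2)\in\Gamma(a,b).$$
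Step 4 gives $(x,z)\in\Gamma(c,b)$ and $(y,z)\in\Gamma(c,a)$. The coordinates of $\phi-(x,y,z)$ thus have a common sign and sum to zero. Hence $(x,y)=(\phi_1,\phi_2)\in\Gamma(a,b)$.

**Step 6: all games.** In a smallest game with $\phi\ne\phi^\alpha$, there are $i,j$ with $\phi_i>\phi_i^\alpha$ and $\phi_j<\phi^\alpha_j$. The two rules have the same adjusted importances, so they cannot both satisfy (4). Thus $\phi=\phi^\alpha$. Different values of $\alpha$ give different slopes $w$, which proves uniqueness. ∎

### S1.3 Proof of Proposition 2

For $\alpha>0$, take singleton values $1,\epsilon$ and total value $2$. Then $\phi_1^\alpha-\phi_2^\alpha=1-\epsilon^\alpha$, where the superscripts denote powers. If $\phi_2\to0$ as $\epsilon\to0$, we would get $2^\alpha=1$. So exclusion fails.

For $\alpha\le0$, let $t_k\to t$ as in the definition. For $F\subseteq E$ and $D\subseteq P\setminus E$, put $b_k(F,D)=U_k(F\cup D)-U_k(F)$. This sequence is bounded above, since all shares are bounded. We show by induction on $|F|+|D|$ that it is bounded and that the shares of $F$ in $F\cup D$ tend to zero. For $j\in F$,
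$$u\{\phi_j(F\cup D)\}=u\{\phi_j(F)\}+b_k(F,D)-b_k(F\setminus j,D)\to-\infty,$$
because $\phi_j(F)\le t_k(E)\to0$. If $D\ne\varnothing$, the largest share in $D$ consequently stays away from zero. Removing its owner and using the induction hypothesis bounds $b_k(F,D)$ below. ∎

### S1.4 Proof of Theorem 2

**Part (a).** The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Take $d=p+1$ and $s=\sqrt{2p}$. With the stated probability, the sample second-moment matrix of $(X,Y)$ is within factors $1\pm7\sqrt{p/n}$ of its mean as a quadratic form.

Residual variances are constrained minima of this form, and their population values are at most 3. Hence $\|\widehat t-t\|_\infty\le\delta:=42\sqrt{p/n}<1$. Also, $\widehat t$ is almost surely a game, and all shares of both games are at most 3.

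Let $\omega=\max_{0\le x\le3}\{u(x+\delta)-u(x)\}\le C_\alpha\delta^{\min(\alpha,1)}$. Lemma 1(c), applied to $W(S)=U(S)+\omega|S|$, gives $\widehat U\le U+p\omega$. The same holds with the games exchanged. Thus $|u(\widehat\phi_i)-u(\phi_i)|\le2p\omega$.

On $[0,u(3)]$, the function $u^{-1}$ is Hölder with exponent $\min(1,1/\alpha)$. Therefore $|\widehat\phi_i-\phi_i|\le C_\alpha p\,\delta^\nu$. Summing over $i$ and normalizing proves (a), since $t(P)\ge1$.

**Part (b): the design.** Fix $0<r\le1/40$ with $(1+3r)/(1-3r)\le\kappa$. We use graphs whose *hubs* form a path with edge weights $r$. Each hub has at most $m$ *leaves*, attached by edges of weight $r/\sqrt m$. The weighted adjacency matrix satisfies $\|J\|\le3r$, so $\Sigma=(I-J)^{-1}$ has condition number at most $\kappa$. Gaussian conditioning gives
$$t(B)=\beta_B^\top(I-J_{BB})^{-1}\beta_B=\sum_{l\ge0}\beta_B^\top J_{BB}^l\beta_B .$$

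All coefficients will be positive. Then $t(B)$ is a sum of positive weights of walks in $B$. It is additive over connected components, and the marginal contribution of an input increases with the set. With $v=(I-J_{SS})^{-1}\beta_S$, Lemma 1(a) and block inversion give
$$\beta_i^2\le\phi_i(S)\le t(S)-t(S\setminus i)=\frac{v_i^2}{[(I-J_{SS})^{-1}]_{ii}}\le v_i^2. \tag{6}$$
A hub with coefficient $\sigma$, together with $j$ of its leaves with coefficient 1, has value
$$t_j=j+\frac{(\sigma+rj/\sqrt m)^2}{1-r^2j/m}. \tag{7}$$
Our models will have $m\le t(P)\le2m$. Dividing $\beta$ by $\sqrt m$ at the end puts them in (3).

**The case $\alpha=0$.** Use one hub and $m=p-1$ leaves with coefficient 1. Let $y_j$ and $\ell_j$ be the shares of the hub and of one leaf when $j$ leaves are present. Then $j\ell_j+y_j=t_j$, and (2) gives $y_j=\ell_jy_{j-1}$ with $y_0=\sigma^2$. For $\sigma\le1$, (6) and (7) give $1\le\ell_j\le3$. The choice $\sigma^2=3^{-m}$ therefore yields $y_m\le1$.

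Now choose $\sigma^2=m(1+r^2/4)^{-m/2}$, and suppose that $y_m\le r^2m/8$. For $j\ge m/2$,
$$\ell_j\ge1+\frac{r^2j}{m}-\frac{y_m}{j}\ge1+\frac{r^2}4 .$$
This forces $y_m\ge m$, a contradiction. The normalized hub share is thus at most $1/m$ in the first model and at least $r^2/16$ in the second. Both hub coefficients are exponentially small.

**The case $\alpha=-a<0$.** Put $Q=-aU$, so that
$$Q(S)-Q(S\setminus i)=\phi_i(S)^{-a}>0.$$
For $x,b\in[0,1]$, define
$$f_b(x)=\frac{r^2x}{1-r^2x-r^2b},\qquad g_b(x)=1-\{1+f_b(x)\}^{-a}.$$
Since $g_{1/2}>g_0$ on $(0,1]$, there is $x_0>0$ with
$$I_1:=\int_{x_0}^1g_{1/2}>I_0:=\int_0^1g_0 .$$
Set $H=(I_0+I_1)/2$, $\Delta=(I_1-I_0)/4$ and $\eta=r^4x_0^2/12$. Choose $\lambda\in(0,1/2]$ with
$$\Delta\lambda^{-2a}\ge H+1,\qquad 10\lambda^2\le\eta .$$
Finally, take $m$ large and define $\sigma\le1$ by $\sigma^{-2a}=Hm$. The $o(1)$ terms below refer to $m\to\infty$ and do not depend on the length of the path. Thus $m$ depends only on $a$ and $r$.

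Use hubs $h_0,\dots,h_L$. For $k<L$, hub $h_k$ has coefficient $\sigma\lambda^k$ and has $m$ leaves with coefficient $\lambda^k$. The last hub has no leaves. Its coefficient is $\sigma\lambda^L$ in one model and $\sqrt m\,\lambda^L$ in the other.

Let $P_k$ consist of $h_k,\dots,h_L$ and their leaves, and put $z_k=\lambda^{-2k}\phi_{h_k}(P_k)$. Call $h_k$ *high* if $z_k\ge\eta m$, and *low* if $z_k^{-a}\ge\Delta m$. The last hub is low in the first model and high in the second.

**Lemma 2.** *Let $k<L$. If $h_{k+1}$ is high, then $h_k$ is low. If $h_{k+1}$ is low, then $h_k$ is high.*

*Proof.* By scaling, we may take $k=0$. Let $T_j$ consist of $h_0$ and $j$ of its leaves. Put $S_j=T_j\cup P_1$, $R=P_1\setminus h_1$, and
$$d=Q(P_1)-Q(R)=(\lambda^2z_1)^{-a}.$$
By Lemma 1(b), $Q(S_j\setminus h_0)=j+Q(P_1)$ and $Q(S_j\setminus h_1)=Q(T_j)+Q(R)$. Subtracting gives
$$\phi_{h_0}(S_j)^{-a}-\phi_{h_1}(S_j)^{-a}=Q(T_j)-j-d. \tag{8}$$

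The share of a leaf in $T_j$ lies in $[1,t_j/j]$. Since $\sigma\to0$, (7) gives $t_j/j=1+f_0(j/m)+o(1)$ uniformly in $j\geq1$. Starting from $Q(T_0)=Hm$ and adding leaves, we obtain
$$Q(T_j)-j\le Hm,\qquad Q(T_m)-m\ge m\{H-I_0-o(1)\}=m\{2\Delta-o(1)\}. \tag{9}$$

If $h_1$ is high, then $d\le(\lambda^2\eta m)^{-a}=o(1)$. Equations (8) and (9) give $z_0^{-a}\ge\Delta m$, so $h_0$ is low.

Now let $h_1$ be low. Then $d\ge(H+1)m$, and the same equations give $\phi_{h_1}(S_j)^{-a}\ge m$. Hence $\phi_{h_1}(S_j)\le1\le\eta m$ for all $j$.

Put $e_j=\phi_{h_0}(S_j)^{-a}$, and let $\ell_j$ be the share in $S_j$ of a leaf of $h_0$. By (2) and (6),
$$e_0\le Hm,\qquad e_j-e_{j-1}=\ell_j^{-a}-1\le0. \tag{10}$$
Suppose that $h_0$ is not high. Then (10) gives $\phi_{h_0}(S_j)<\eta m$ for all $j$.

To bound the shares of $R$, write $x=j/m$ and $\beta_{S_j}=b+b'$, where $b$ is the indicator vector of the $j$ leaves of $h_0$. With $J$ restricted to $S_j$, we have $\|Jb\|=rx\sqrt m$ and $\|b'\|^2\le1+3\lambda^2m$. Moreover, $J^lb$ vanishes on $R$ for $l\le2$. By (6),
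$$\sum_{i\in R}\phi_i(S_j)\le\left(\frac{9r^3x\sqrt m+\|b'\|}{1-3r}\right)^2\le\frac{r^4x^2m}{4}+3\|b'\|^2\le\frac{r^4x^2m}{4}+\eta m .$$

Counting only walks in $T_j\cup h_1$ that begin and end at leaves of $h_0$ gives
$$t(S_j)\ge j\{1+f_1(x)\}\ge j\{1+f_{1/2}(x)\}+\frac{r^4x^2m}{2}.$$
Subtract the shares of $h_0$, $h_1$ and $R$. For $x\ge x_0$ this leaves
$$j\ell_j\ge j\{1+f_{1/2}(x)\}+\frac{r^4x^2m}4-3\eta m\ge j\{1+f_{1/2}(x)\}.$$
Summing (10) now yields
$$e_m\le Hm-\sum_{x_0m\le j\le m}g_{1/2}(j/m)=m\{H-I_1+o(1)\}<0 .$$
This is impossible, so $h_0$ is high. ∎

By Lemma 2, $h_0$ is high in one model and low in the other. Take $L=\lfloor(p-1)/(m+1)\rfloor$, and add at most $m$ isolated inputs with coefficient $m^{-1/2}$ to reach dimension $p$. These do not alter the other shares.

Since $\|\beta\|^2\le t(P)\le\|\beta\|^2/(1-3r)$, we have $m\le t(P)\le2m$. A low $h_0$ has share at most 1, so the two normalized shares differ by at least $\eta/2-1/m\ge\eta/4$. After rescaling, the coefficient vectors differ in one entry by at most $\lambda^L$, which is exponentially small in $p$.

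**The testing bound.** In both cases, choose $c$ so that the coefficients differ by at most $e^{-cp}$ and the targets by at least $2c$. Since $\Sigma_{ii}\le2$, the Kullback–Leibler divergence between the two sample laws is at most $ne^{-2cp}\le e^{-cp}$. By Pinsker's inequality, their total variation distance is at most $1/3$ for large $p$. An estimate cannot be at distance less than $c$ from both targets. The two error probabilities therefore sum to at least $2/3$. ∎

### S1.5 Proof of Theorem 3

Let $N=\lfloor p/2\rfloor$ and $0<\tau<1$. Take $N$ inputs of each of two types. For a set with $i$ inputs of the first type and $j$ of the second, define
$$t(i,j)=\begin{cases}\min(i+j,\;2j+\tau N),&\alpha<1,\\ \max(i+j,\;2j-\tau N),&\alpha>1.\end{cases}$$
This is a game, and it equals $i+j$ when $|i-j|\le\tau N$.

For $\alpha<1$, shares of the second type are at most 2 by Lemma 1(a). Adding the first type before the second gives
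$$\frac{U(N,N)}N\le u(2)+\int_0^1u\{\min(1,\tau/x)\}\,dx .$$
As $\tau\downarrow0$, the right side tends to $u(2)+u(0+)<2u(1)$. For $\alpha>1$, the potential is increasing, so
$$\frac{U(N,N)}N\ge\frac{U(0,N)}N\ge\int_0^1u\{\max(1,2-\tau/x)\}\,dx .$$
This tends to $u(2)>2u(1)$. In either case, we can fix $\tau$ so that $U(N,N)/(2N)$ is bounded away from $u(1)$, uniformly in $N$.

Now add the two types alternately. The value $U(N,N)$ is the sum of $u$ evaluated at the shares of the $2N$ newcomers. Hence some set $S$ with $|i-j|\le1$ has a share that differs from 1 by at least a constant $\xi=\xi(\alpha)>0$. The restriction of $t$ to $S$ is then not the cardinality game, so $\max(i,j)>\tau N$. By symmetry, at least $\tau N-1$ inputs have this share.

Extend the restriction to $p$ inputs by $s(B)=t(B\cap S)+|B\setminus S|$. For large $p$, we have $s(P)=p$, and $\psi^\alpha(s)$ is at $\ell_1$ distance at least $\xi\tau/3$ from the uniform vector. The uniform vector is the allocation of the game $s_0(B)=|B|$.

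Relabel the inputs of $s$ uniformly at random. For fixed $B$, the difference between its type counts is a sum of at most $p$ draws without replacement from $\{-1,0,1\}$. Its mean is at most one in absolute value. Hoeffding's (1963) inequality gives
$$\Pr\{s(B)\ne s_0(B)\}\le2\exp\{-(\tau N-1)^2/(2p)\}.$$
Fix the algorithm's random seed and take a union bound over its queries on $s_0$. For small $c$, it returns the same answer on $s_0$ and $s$ with probability $1-o(1)$. That answer is at distance at least $\xi\tau/6$ from one of the two targets. Averaging over seeds and labels proves the theorem. ∎

### S1.6 Proof of Theorem 4

Let $Q=-aU$ and $K=q(2q/\gamma)^a$. The hypothesis implies $K\delta^a\le1-2^{-a}$ and $\delta\le\gamma/8$. We prove by induction on $|F|+|D|$ that, for $F\subseteq E$ and $D\subseteq A$,
$$\sum_{j\in F}\phi_j(F\cup D)\le2t(F),\qquad Q(F\cup D)-Q(F)\le|D|(2q/\gamma)^a. \tag{11}$$
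Both statements are immediate when $D=\varnothing$. Otherwise, for $j\in F$, monotonicity of $Q$ and the induction hypothesis give
$$\phi_j(F\cup D)^{-a}\ge Q(F)-Q(F\setminus j)-K=\phi_j(F)^{-a}-K\ge2^{-a}\phi_j(F)^{-a}.$$
The last step uses $\phi_j(F)\le\delta$. Thus $\phi_j(F\cup D)\le2\phi_j(F)$, which proves the first statement.

The members of $D$ consequently share at least $\gamma-2\delta\ge\gamma/2$, so one of them receives at least $\gamma/(2q)$. Removing it lowers $Q$ by at most $(2q/\gamma)^a$. This proves the second statement. Taking $F=E$ and $D=A$ gives the first claim of the theorem.

Next, put $t'(D)=\sum_{i\in D}\phi_i(E\cup D)$. This positive set function has potential $U(E\cup D)-U(E)$, and the corresponding function $Q'$ is at most $K$. By (11), $|t'-t_A|\le\delta$, and $t'\ge\gamma/2$ on nonempty sets. With $\theta=4\delta/\gamma\le1/2$, we therefore have
$$(1-\theta)t'\le s\le(1+\theta)t'.$$
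Lemma 1(c) and scaling give
$$(1+\theta)^{-a}Q'\le Q_s\le(1-\theta)^{-a}Q' .$$
Taking increments yields $|\phi_i(P,t)^{-a}-\phi_i(A,s)^{-a}|\le C_a\theta K$ for $i\in A$. Both shares lie in $(0,2]$, where the derivative of $x^{-a}$ has magnitude at least $a2^{-a-1}$. The shares thus differ by at most $C_a\theta K$, after enlarging $C_a$. Summing over $A$ proves the second claim.

For the last claim, use the second one-hub model of Section S1.4 with $q=m$, and let $E$ be the hub. After normalizing $t(P)$ to one, each leaf has total effect at least $1/(2q)$. The hub has an exponentially small total effect and a share of at least $r^2/16$. ∎
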